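# Sharp Regularity of Total Variation Based Image Denoising on Lipschitz Domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much smoothness the minimizer $u$ of the Rudin–Osher–Fatemi (ROF) model inherits from the image $f$ on a bounded Lipschitz domain of $\mathbb R^n$. Set $p_2=2$ and $p_n=3/2$ for $n\ge3$. We prove that $\|\nabla u\|_p\le C\|\nabla f\|_p$ for $1<p<p_n$, with a constant independent of the regularization parameter, and that a weak type estimate holds at $p=p_n$. It follows that $u$ inherits the regularity $\mathrm{Lip}(\alpha,L^p)$ whenever $0<\alpha<1$, $1<p<\infty$ and $\alpha p<p_n$. Finally, we show by examples with linear data that neither exponent can be raised. On every nonconvex polygon the minimizer can fail to be in $H^1$. For $n\ge3$ and each $p>3/2$, there is a Lipschitz domain on which it fails to be in $W^{1,p}$.

## 1 Introduction

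The model of Rudin, Osher and Fatemi [14] restores an image $f$, given on a domain $\Omega\subset\mathbb R^n$, by minimizing

$$E_\lambda^f(u):=|Du|(\Omega)+\frac1{2\lambda}\int_\Omega(u-f)^2\,dx,\qquad\lambda>0.\tag{1.1}$$

We denote the minimizer by $T_\lambda f$. A basic question, for both the analysis and the discretization of the model, is whether $T_\lambda f$ is as smooth as $f$.

On the square the answer is yes. One extends the problem by reflection, and then uses that $T_\lambda$ is a contraction which commutes with translations. The $L^2$ modulus of continuity of the minimizer is thus bounded by that of the datum. Estimates of this kind underlie the error bounds of Wang and Lucier [19] for data in $\mathrm{Lip}(\alpha,L^2(\Omega))$. A discrete version is a key step in the analysis of piecewise linear approximations by Lai and Matamba Messi [8, Lemma 5 and (4.22)]. The argument is tied to the symmetries of the square.

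Other domains have been treated under convexity or smoothness assumptions. Caselles, Chambolle and Novaga [3] proved, for $n\le7$, that Hölder regularity is inherited locally, and that moduli of continuity are inherited globally on convex domains; see also Mercier [12]. Porretta [13] obtained Lipschitz estimates on smooth domains in all dimensions, and Sobolev estimates on convex domains. Łasica and Rybka [9] proved $W^{1,1}$ regularity on convex domains. An $H^1$ estimate on the torus is used in [10]. These results leave open what happens on a domain as simple as an L-shaped polygon.

For the Laplacian the corresponding question has a well known answer, due to Jerison and Kenig [6] for the Dirichlet problem and to Fabes, Mendez and Mitrea [5] for the Neumann problem. Gradient estimates on Lipschitz domains hold in a limited range of exponents, and the range is larger in the plane. We obtain such a theorem for the ROF model. The critical exponent is

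$$p_n:=\begin{cases}2,&n=2,\\ 3/2,&n\ge3.\end{cases}$$

The paper contains the following results, in which $\Omega$ is a bounded Lipschitz domain.

(**1**) For $1<p<p_n$ we have
$$\|\nabla T_\lambda f\|_p\le C(\Omega,p)\,\|\nabla f\|_p\qquad\text{for all }\lambda>0,$$
and a weak type estimate holds at $p=p_n$ (Theorems 1 and 2).

(**2**) The map $T_\lambda$ is bounded, uniformly in $\lambda$, on $\mathrm{Lip}(\alpha,L^p(\Omega))$ and on the Besov spaces $B^\alpha_{p,q}(\Omega)$ when $0<\alpha<1$, $1<p<\infty$ and $\alpha p<p_n$ (Theorem 3). In particular, $\mathrm{Lip}(\alpha,L^2(\Omega))$ is inherited for all $\alpha<1$ in the plane, and for all $\alpha<3/4$ in higher dimensions.

(**3**) On every nonconvex polygon there is a linear datum whose minimizer, for small $\lambda$, is neither in $H^1$ nor in any $\mathrm{Lip}(\alpha,L^p)$ with $\alpha p>2$ (Theorem 4).

(**4**) For $n\ge3$ and $\varepsilon>0$ there are a Lipschitz domain and a linear datum whose minimizer, for $\lambda=1$, is in no $\mathrm{Lip}(\alpha,L^p)$ with $\alpha p>3/2+\varepsilon$ (Theorem 5).

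We do not decide whether the strong estimate holds at $p=3/2$ for $n\ge3$, nor whether $\mathrm{Lip}(\alpha,L^p)$ is inherited when $\alpha<1$ and $\alpha p=p_n$.

The two exponents come from the spacing $\phi=1/|\nabla u|$ of the level surfaces. On each surface, $\phi$ behaves like a torsion function, and it can vanish where the surface is caught on a re-entrant edge. On a curve, a torsion function vanishes linearly at the ends. On a surface with a rough boundary, it can vanish quadratically on a large set. Negative powers of torsion functions have been studied for their own sake in [2].

Several of our tools have earlier sources. Differentiating a regularized equation is Bernstein's method, used for this model in [9, 13]. Inward translations on Lipschitz domains were used by Savaré [15] for elliptic equations. Neighbouring level sets were compared in [3], and the nonlinear interpolation argument is that of Tartar [17].

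## 2 Preliminaries and Notations

### 2.1 Basic notations

Throughout, $n\ge2$ and $\Omega\subset\mathbb R^n$ is a bounded connected open set that is locally the region above a Lipschitz graph. Its outer normal is $N$. We put
$$\rho(x)=\operatorname{dist}(x,\partial\Omega),\qquad S_\delta=\{x\in\Omega:\rho(x)<\delta\}.$$
In Sections 2 to 5, the constants $C$ and $c$ depend only on $\Omega$ and the exponents. They never depend on $f$ or $\lambda$.

The modulus of continuity of $v\in L^p(\Omega)$ is
$$\omega_p(v,h)=\sup_{|\eta|\le h}\|v(\cdot+\eta)-v\|_{L^p(\Omega\cap(\Omega-\eta))}.$$
For $0<\alpha\le1$, the space $\mathrm{Lip}(\alpha,L^p(\Omega))$ is defined by the condition $\omega_p(v,h)=O(h^\alpha)$. For $0<\alpha<1$, the space $B^\alpha_{p,q}(\Omega)$ has the seminorm
$$|v|_{\alpha,p,q}=\|h^{-\alpha}\omega_p(v,h)\|_{L^q((0,1),\,dh/h)}.$$
Thus $\mathrm{Lip}(\alpha,L^p)=B^\alpha_{p,\infty}$ for $\alpha<1$, while $\mathrm{Lip}(1,L^p)=W^{1,p}$ for $p>1$.

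For $s>0$ and $m\ge0$ we use the convex function
$$\psi_s(m)=\int_0^m\frac{\xi}{s+\xi}\,d\xi,\qquad \tfrac14\min\Big(m,\frac{m^2}s\Big)\le\psi_s(m)\le\min\Big(m,\frac{m^2}s\Big).\tag{2.1}$$
It decreases with $s$, and $2s\psi_s(m)$ increases to $m^2$ as $s\to\infty$. For $1<p<2$, homogeneity gives
$$\int_0^\infty s^{p-2}\psi_s(m)\,ds=c_p\,m^p,\qquad0<c_p<\infty.\tag{2.2}$$
We abbreviate $\Psi_s=\int_\Omega\psi_s(|\nabla f|)\,dx$.

### 2.2 Known properties of the minimizer

We use three standard facts about $u=T_\lambda f$.

**(F1)** The map $T_\lambda$ commutes with the addition of constants and with change of sign. It satisfies $T_\lambda(cf)=c\,T_{\lambda/c}f$ for $c>0$, and
$$\|T_\lambda f-T_\lambda g\|_r\le\|f-g\|_r,\qquad1\le r\le\infty$$
(see [1, Chapter 2]). We extend $T_\lambda$ to $L^1(\Omega)$ by continuity. These properties persist.

**(F2)** If $f$ is bounded, then for every $t$ the set $E_t=\{u>t\}$ minimizes
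$$\lambda P(E;\Omega)+\int_E(t-f)\,dx\tag{2.3}$$
among subsets of $\Omega$ (see [4]). Here $P(\cdot\,;\Omega)$ is the relative perimeter.

**(F3)** If $n=2$ and $f\in C^\infty(\bar\Omega)$, then $u$ is locally Lipschitz in $\Omega$ [3]. By the regularity theory for (2.3) [11, Part III], the set $\Sigma_t=\Omega\cap\operatorname{supp}D\mathbb 1_{E_t}$ is a smooth embedded one-dimensional manifold. It is closed in $\Omega$, its length is $P(E_t;\Omega)$, and $E_t$ lies locally on one side of it. If $\gamma$ is an arclength parametrization and $\nu$ is the normal pointing into $E_t$, then
$$\gamma''=\kappa\nu,\qquad\lambda\kappa=f-t.\tag{2.4}$$

## 3 Gradient estimates in every dimension

In the lemmas of this section and the next, $f\in C^\infty(\bar\Omega)$ and $u=T_\lambda f$. We write
$$w=u-f,\qquad W=w^2/\lambda.$$
Both functions are bounded, by (F1).

### 3.1 An interior estimate

**Lemma 1** *We have $u\in W^{1,1}(\Omega)$, and for every $s>0$,*
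$$\int_\Omega\psi_s(|\nabla u|)\,dx\le\Psi_s+5\int_{S_\delta}|\nabla u|\,dx,\qquad\delta=\sqrt{\lambda/s}.\tag{3.1}$$

*Proof* Let $F_\epsilon(\xi)=\sqrt{\epsilon^2+|\xi|^2}+\epsilon|\xi|^2/2$, and let $v=v_\epsilon\in H^1(\Omega)$ minimize $\int F_\epsilon(\nabla v)+\frac1{2\lambda}\int(v-f)^2$. This problem is uniformly elliptic, so $v$ is smooth in $\Omega$. Smooth functions are strictly dense in $BV\cap L^2$, so the minimal energies tend to $E^f_\lambda(u)$ as $\epsilon\to0$. Strong convexity of $E_\lambda^f$ then gives
$$v_\epsilon\to u\ \text{ in }L^2,\qquad\int_\Omega|\nabla v_\epsilon|\to|Du|(\Omega),\qquad\epsilon\int_\Omega|\nabla v_\epsilon|^2\to0.\tag{3.2}$$

Put $m=|\nabla v|$ and $A=D^2F_\epsilon(\nabla v)$, so that $0\le m^2A\le(m+\epsilon m^2)I$. The derivatives of $v$ satisfy
$$\partial_kv-\lambda\operatorname{div}(A\nabla\partial_kv)=\partial_kf.$$
Let $\Gamma(\xi)=\psi_s(|\xi|)$ and $\eta\in C_c^\infty(\Omega)$. We multiply by $\eta^2\,\partial_k\Gamma(\nabla v)$, sum over $k$ and integrate by parts. The function $\Gamma$ is convex, with $D^2\Gamma(\xi)\ge\psi_s''(|\xi|)\,\xi\otimes\xi/|\xi|^2$. Therefore
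$$\int\eta^2\big(\psi_s(m)-\psi_s(|\nabla f|)\big)+\lambda\int\eta^2\psi_s''(m)\,A\nabla m\cdot\nabla m\le-2\lambda\int\eta\,\psi_s'(m)\,A\nabla m\cdot\nabla\eta.$$
Since $\psi_s'(m)^2/\psi_s''(m)=m^2/s$, Young's inequality yields
$$\int\eta^2\psi_s(m)\le\Psi_s\|\eta\|_\infty^2+\frac\lambda s\int|\nabla\eta|^2(m+\epsilon m^2).$$

Multiplying by $2s$ and letting $s\to\infty$ shows that $v_\epsilon$ is bounded in $H^1_{\rm loc}$. Hence $u\in H^1_{\rm loc}\cap BV(\Omega)\subset W^{1,1}(\Omega)$. By (3.2), the measures $|\nabla v_\epsilon|\,dx$ converge weakly to $|\nabla u|\,dx$. Lower semicontinuity now gives
$$\int\eta^2\psi_s(|\nabla u|)\le\Psi_s\|\eta\|_\infty^2+\frac\lambda s\int|\nabla\eta|^2|\nabla u|.$$
By mollification this holds for compactly supported Lipschitz $\eta$. We take $\eta=\min(1,(2\rho/\delta-1)_+)$, and use $\psi_s(|\nabla u|)\le|\nabla u|$ on $S_\delta$. □

### 3.2 The energy and the residual

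**Lemma 2** *For $1<p\le2$,*
$$\lambda^{p-1}E_\lambda^f(u)+\int_\Omega W^p+\int_\Omega W^{p-1}|\nabla u|\le C\|\nabla f\|_p^p.\tag{3.3}$$

*Proof* Let $\bar f$ be the mean of $f$, and let $v$ be $f$ minus the truncation of $f-\bar f$ at the levels $\pm\lambda$. Then
$$E_\lambda^f(u)\le E^f_\lambda(v)\le\lambda^{1-p}\int\Big(|f-\bar f|^{p-1}|\nabla f|+\tfrac12|f-\bar f|^p\Big).$$
The inequalities of Hölder and Poincaré bound the first term of (3.3).

Next take $v=u-\sigma|w|^{2p-2}w$, with $\sigma>0$ small. With $k=(2p-1)|w|^{2p-2}$ we have
$$|\nabla v|\le(1-\sigma k)|\nabla u|+\sigma k|\nabla f|.$$
We insert this in $E_\lambda^f(u)\le E_\lambda^f(v)$, divide by $\sigma$ and let $\sigma\to0$. The result is
$$\int W^p+(2p-1)\int W^{p-1}|\nabla u|\le(2p-1)\int W^{p-1}|\nabla f|.$$
Hölder's inequality gives first $\|W\|_p\le(2p-1)\|\nabla f\|_p$, and then the remaining bound. □

### 3.3 The boundary layer

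There are a field $X\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ with $|X|\le1$, and constants $c_0,R_0\in(0,1)$, such that
$$x+\tau X(x)\in\Omega,\qquad\rho(x+\tau X(x))\ge c_0\tau\qquad(x\in\Omega,\ 0<\tau\le R_0).\tag{3.4}$$
To obtain $X$, combine the vertical directions of finitely many Lipschitz charts by a partition of unity. Within a chart, a short vertical step increases $\rho$ by a fixed fraction of its length.

Let
$$e(\delta)=\int_{S_\delta}\Big(|\nabla u|+\frac{w^2}{2\lambda}\Big)dx$$
be the energy in the layer of width $\delta$.

**Lemma 3** *There is $\theta_0=\theta_0(\Omega)>0$ such that, for $0<R\le R_0$, $0<\tau\le\theta_0R$ and $s=\lambda/\tau^2$,*
$$e(c_0\tau)\le C\frac\tau R\,e(R)+C\frac R\tau\,\Psi_s,\tag{3.5}$$
$$e(c_0\tau)\le C\frac\tau R\,e(R)+C\Psi_s+C\frac\tau\lambda\|w\|_3\|\nabla f\|_{3/2}.\tag{3.6}$$

*Proof* Let $\chi=\min(1,(2-2\rho/R)_+)$ in $\Omega$ and $\chi=1$ outside. Define
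$$\Phi_\sigma=\mathrm{id}+\sigma\tau\chi X\quad(0\le\sigma\le1),\qquad\Phi=\Phi_1.$$
We have $|D\Phi_\sigma-I|\le C\tau/R$. For small $\theta_0$ these maps are therefore bi-Lipschitz, and by (3.4) they send $\Omega$ into itself. Moreover, $\Phi$ is the identity on $\Omega\setminus S_R$, and
$$\Phi(S_R)\subset S_R\setminus S_{c_0\tau}.\tag{3.7}$$
Indeed, $\rho(\Phi(x))\ge c_0\tau$ follows from (3.4) if $\rho(x)\le R/2$, and from $\tau\le R/4$ otherwise.

Put $b=f\circ\Phi-f$. Then $|b|\le\tau G$, where $G=\int_0^1|\nabla f|\circ\Phi_\sigma\,d\sigma$. Jensen's inequality and a change of variables give $\int\psi_s(G)\le C\Psi_s$. Let $b_1$ be the truncation of $b$ at the levels $\pm\tau s$, and let $b_2=b-b_1$. By (2.1),
$$\frac1\lambda\int b_1^2\le\frac1s\int\min(G,s)^2\le C\Psi_s.\tag{3.8}$$
The gradient of $b_2$ vanishes almost everywhere outside the set $\{G>s\}$, whose measure is at most $C\Psi_s/s$. Also $|\nabla b|\le|\nabla f|+2|\nabla f|\circ\Phi$, and $m\le s+4\psi_s(m)$ for all $m\ge0$. Hence
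$$\int|\nabla b_2|\le C\Psi_s.\tag{3.9}$$

We compare $u$ with $v=u\circ\Phi-b_2$. This function equals $u$ outside $S_R$, and $v-f=w\circ\Phi+b_1$. Minimality, a change of variables and (3.7)–(3.9) give
$$e(R)\le\Big(1+C\frac\tau R\Big)\big(e(R)-e(c_0\tau)\big)+C\Psi_s+\frac1\lambda\int_{S_R}|w\circ\Phi|\,|b_1|.$$
By Young's inequality and (3.8), the last term is at most $C(\tau/R)e(R)+C(R/\tau)\Psi_s$. By Hölder's inequality, it is also at most $C(\tau/\lambda)\|w\|_3\|\nabla f\|_{3/2}$. These two bounds give (3.5) and (3.6). □

We can now prove the estimate that holds in all dimensions.

**Theorem 1** *Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $n\ge2$, and let $\lambda>0$. If $1<p<3/2$ and $f\in W^{1,p}(\Omega)$, then $T_\lambda f\in W^{1,p}(\Omega)$ and*
$$\|\nabla T_\lambda f\|_p\le C(\Omega,p)\|\nabla f\|_p.\tag{3.10}$$
*If $f\in W^{1,3/2}(\Omega)$, then for all $s>0$,*
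$$\big|\{|\nabla T_\lambda f|>s\}\big|\le C(\Omega)\,s^{-3/2}\|\nabla f\|_{3/2}^{3/2}.\tag{3.11}$$

*Proof* Suppose first that $f$ is smooth. For a small $\theta\le\theta_0$, set
$$R_j=(c_0\theta)^jR_0,\qquad s_j=\lambda/R_j^2,\qquad a_j=s_j^{p-1}e(R_j).$$
We apply (3.5) with $R=R_j$ and $\tau=\theta R_j$. As $\Psi_s$ decreases with $s$,
$$a_{j+1}\le C\theta^{3-2p}a_j+C_\theta\,s_j^{p-1}\Psi_{s_j}.$$
Since $p<3/2$, we may fix $\theta$ so that the first coefficient is at most $1/2$. The sequence $s_j$ is geometric, so (2.1) gives $\sum_js_j^{p-1}\Psi_{s_j}\le C\|\nabla f\|_p^p$. Lemma 2 gives $a_0\le C\|\nabla f\|_p^p$. Consequently $\sum_ja_j\le C\|\nabla f\|^p_p$.

Now multiply (3.1) by $s^{p-2}$ and integrate. By (2.2) and the monotonicity of $e$,
$$c_p\|\nabla u\|_p^p\le c_p\|\nabla f\|_p^p+5\int_0^\infty s^{p-2}e\big(\sqrt{\lambda/s}\big)\,ds\le c_p\|\nabla f\|_p^p+C\lambda^{p-1}E^f_\lambda(u)+C\sum_ja_j.$$
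This proves (3.10) for smooth $f$.

For the endpoint we use (3.6) with $R=R_0$. Lemma 2 gives
$$E_\lambda^f(u)\le C\lambda^{-1/2}\|\nabla f\|_{3/2}^{3/2},\qquad\|w\|_3^2\le C\lambda\|\nabla f\|_{3/2},$$
and (2.1) gives $\Psi_s\le s^{-1/2}\|\nabla f\|_{3/2}^{3/2}$. Thus
$$e(\delta)\le C\delta\lambda^{-1/2}\|\nabla f\|_{3/2}^{3/2}$$
for $\delta\le c_0\theta_0R_0$. For larger $\delta$ the same bound follows from $e(\delta)\le E^f_\lambda(u)$. Inserting it in (3.1), we obtain
$$\int_\Omega(|\nabla u|-s)_+\le Cs^{-1/2}\|\nabla f\|_{3/2}^{3/2}.\tag{3.12}$$

For general $f$, take $f_k\in C^\infty(\bar\Omega)$ converging to $f$ in the relevant Sobolev space. By (F1), $T_\lambda f_k\to T_\lambda f$ in $L^1$. By the smooth case of (3.10), the gradients converge weakly in some $L^r$ with $r>1$. The left sides of (3.10) and (3.12) are weakly lower semicontinuous, so both estimates pass to the limit. Finally, (3.12) with $s/2$ in place of $s$ implies (3.11). □

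## 4 Gradient estimates in the plane

In this section $n=2$. We improve Theorem 1 by estimating $|\nabla u|$ along each level line.

### 4.1 The level lines

Since $u$ is continuous, it equals $t$ on $\Sigma_t$. Hence different level lines are disjoint, and $\lambda\kappa^2=W$ on each of them. A component of $\Sigma_t$ is either a closed curve or an open arc of finite length whose ends lie on $\partial\Omega$. The curvature is bounded, so such an arc is $C^1$ up to its ends.

**Lemma 4** *For almost every $t$, the function $1/|\nabla u|$ agrees almost everywhere on $\Sigma_t$ with a positive $C^2$ solution of*
$$\lambda\phi''=V\phi-1,\qquad V=\partial_\nu f-\lambda\kappa^2,\tag{4.1}$$
*where derivatives are taken with respect to arclength.*

*Proof* Call a point good if $u$ is differentiable there and $\nabla u\ne0$. By Rademacher's theorem and the coarea formula, for almost every $t$, almost every point of $\Sigma_t$ is good. Fix such a $t$. At good points of $\Sigma_t$ we have $\nabla u=|\nabla u|\nu$.

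Take a compact subarc $\gamma(J)$ of $\Sigma_t$ and a good point $x_0$ in it. For $t'>t$ close to $t$, the ray from $x_0$ in the direction $\nu(x_0)$ enters $E_{t'}$. Let $x'$ be its first point on $\Sigma_{t'}$. Then $x'\to x_0$ as $t'\downarrow t$.

The curves $\Sigma_t$ and $\Sigma_{t'}$ are disjoint, are closed in $\Omega$, and have uniformly bounded curvature. Their tangent lines at $x_0$ and $x'$ must therefore approach each other, since otherwise the curves would cross. As $x'$ is the first crossing, the inner normal at $x'$ tends to $\nu(x_0)$. Continuous dependence for the differential equation (2.4) now shows that $\Sigma_{t'}$ contains a normal graph
$$\gamma(\sigma)+g_{t'}(\sigma)\nu(\sigma),\quad\sigma\in J,\qquad g_{t'}\to0\ \text{ in }C^2(J).$$

Put $\phi_{t'}=g_{t'}/(t'-t)$. At a good point we have $t'-t=(|\nabla u|+o(1))g_{t'}$. Thus $\phi_{t'}\to1/|\nabla u|$ almost everywhere on $J$.

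The curvature of a normal graph is a smooth function of $(\sigma,g,g',g'')$, and its linearization at $g=0$ is $g''+\kappa^2g$. We subtract the equations (2.4) for the two curves and divide by $t'-t$. This gives a linear equation for $\phi_{t'}$ whose coefficients converge uniformly to those of (4.1).

Choose two good points so close that the Dirichlet problem for (4.1) between them is uniquely solvable. The values of $\phi_{t'}$ converge at these points. Hence its Cauchy data converge, and $\phi_{t'}$ converges in $C^2(J)$ to a solution $\phi\ge0$ of (4.1).

The limit equals $1/|\nabla u|$ almost everywhere, so it does not depend on $J$. At a zero of $\phi$ we would have $\phi''=-1/\lambda$, which is impossible at a minimum. □

The next lemma says that a short level line must bend.

**Lemma 5** *Let $3/2\le p\le2$. Every component $\gamma$ of $\Sigma_t$, of length $\ell$, satisfies*
$$\lambda^{p-1}\ell^{3-2p}\le C\int_\gamma\big(\lambda^{p-1}+W^{p-1}\big)\,d\sigma.\tag{4.2}$$

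*Proof* There are $\ell_0,c_1>0$ with the following property. For any two boundary points at distance less than $\ell_0$, there is a unit vector $e$ such that the rays from either point with unit directions $\omega$, $|\omega+e|<c_1$, initially lie outside $\Omega$.

If $\ell\ge\ell_0$, then (4.2) is immediate. For $\ell<\ell_0$ we claim that
$$\int_\gamma|\kappa|\,d\sigma\ge c.\tag{4.3}$$
Since $2p-2\ge1$, Hölder's inequality turns (4.3) into $\ell^{3-2p}\le C\int_\gamma|\kappa|^{2p-2}$, which gives (4.2).

For a closed curve, (4.3) holds with $c=2\pi$. Let $\gamma:[0,\ell]\to\bar\Omega$ be an arc, and let $e$ be the vector associated with its ends. Write $x=\gamma(0)$ and $a=\gamma'(0)$.

Suppose that $a\cdot\omega>0$ for one of the exterior directions above. These directions form an open set, so we may assume $\omega\ne a$. For small $\sigma>0$ put $y=x+\sigma(a\cdot\omega)\omega$. Let $G$ be the part of $\Omega$ inside the curvilinear triangle with sides $\gamma([0,\sigma])$, $[\gamma(\sigma),y]$ and $[y,x]$. The last side is outside $\Omega$, and $|G|=O(\sigma^2)$.

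If $G$ and $E_t$ lie on the same side of $\gamma$, replace $E_t$ by $E_t\setminus G$. Otherwise replace it by $E_t\cup G$. This removes $\gamma((0,\sigma))$ from the boundary and adds at most the segment $[\gamma(\sigma),y]$. The functional (2.3) therefore changes by at most
$$\lambda\sigma\Big(\sqrt{1-(a\cdot\omega)^2}-1\Big)+O(\sigma^2).$$
This is negative for small $\sigma$, contradicting (F2).

Thus $a\cdot\omega\le0$ for all unit vectors with $|\omega+e|<c_1$. It follows that $\gamma'(0)\cdot e\ge c$. The same argument at the other end gives $-\gamma'(\ell)\cdot e\ge c$. Hence $\int_\gamma|\kappa|\ge|\gamma'(0)-\gamma'(\ell)|\ge2c$. □

### 4.2 A one-dimensional inequality

The following estimate requires no boundary condition.

**Lemma 6** *Let $\phi$ be a positive $C^2$ solution of $\lambda\phi''=V\phi-1$ on an open interval $I$ of finite length $\ell$. For $3/2\le p\le2$, put*
$$Q_p=\int_I|V|^p\phi\,d\sigma+\lambda^{p-1}\ell^{3-2p}.$$
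*Then*
$$\int_I\phi^{1-p}\,d\sigma\le C(p)\,Q_p\quad\text{if }p<2,\qquad s\,|\{\phi<1/s\}|\le CQ_2\quad\text{for all }s>0.$$

*Proof* Dividing the variable by $\sqrt\lambda$, we may assume $\lambda=1$. It suffices to prove the estimates on compact intervals $J\subset I$ with $|J|\ge\ell/2$. Set
$$\beta=p-1\in[\tfrac12,1],\qquad y=\phi',\qquad k=V\phi,\qquad H=\phi+\tfrac12y^2.$$
Then $y'=k-1$ and $H'=yk$. Also $\phi\le H$ and $y^2\le2H$. Consider the finite quantities
$$A=\int_JH^{-\beta},\qquad D=\int_J|k|H^{-\beta},\qquad B=\max_JH^{1/2-\beta}.$$
We have
$$(yH^{-\beta})'=(k-1)H^{-\beta}-\beta y^2kH^{-\beta-1},\qquad\big|(H^{1/2-\beta})'\big|\le|k|H^{-\beta}.$$
Integration gives
$$A\le3B+3D,\qquad B\le\frac1{|J|}\int_JH^{1/2-\beta}+D.$$
For any $\epsilon>0$, Young's inequality yields
$$\frac1{|J|}\int_JH^{1/2-\beta}\le\epsilon A+C_\epsilon|J|^{1-2\beta},\qquad D\le\epsilon A+C_\epsilon\int_J|k|^pH^{-\beta}.$$
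Since $|k|^pH^{-\beta}\le|V|^p\phi$, a small choice of $\epsilon$ leads to
$$A+B+D\le CQ_p.\tag{4.4}$$

To pass from $H$ to $\phi$, let $M$ be locally Lipschitz on $(0,\infty)$, with
$$0\le\xi M'(\xi)\le M(\xi)\le\xi^{1-\beta}.$$
Then
$$\Big(\frac{yM(\phi)}H\Big)'=\frac{y^2}HM'(\phi)+\Big(k-1-\frac{y^2k}H\Big)\frac{M(\phi)}H.$$
As $M(\phi)/H\le H^{-\beta}$, integration gives $\int_Jy^2M'(\phi)/H\le3B+A+3D$. We also have $\int_J\phi M'(\phi)/H\le A$. Since $H=\phi+y^2/2$, these bounds and (4.4) imply
$$\int_JM'(\phi)\le CQ_p.$$
For $p<2$ take $M(\xi)=\xi^{1-\beta}$. For $p=2$ take $M(\xi)=\min(s\xi,1)$. □

### 4.3 The planar theorem

**Theorem 2** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and let $\lambda>0$. If $1<p<2$ and $f\in W^{1,p}(\Omega)$, then $T_\lambda f\in W^{1,p}(\Omega)$ and*
$$\|\nabla T_\lambda f\|_p\le C(\Omega,p)\|\nabla f\|_p.$$
*If $f\in H^1(\Omega)$, then for all $s>0$,*
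$$\big|\{|\nabla T_\lambda f|>s\}\big|\le C(\Omega)\,s^{-2}\|\nabla f\|_2^2.$$

*Proof* By Theorem 1 we may assume $p\ge3/2$. Let $f$ be smooth. The potential in (4.1) satisfies $|V|\le|\nabla f|+W$. We apply Lemmas 4, 5 and 6 to each component of $\Sigma_t$, cutting closed curves at one point. For $p<2$ and almost every $t$, summation over the components gives
$$\int_{\Sigma_t}|\nabla u|^{p-1}\le C\int_{\Sigma_t}\Big(\frac{(|\nabla f|+W)^p}{|\nabla u|}+\lambda^{p-1}+W^{p-1}\Big).$$
Now integrate in $t$. By the coarea formula and Lemma 2,
$$\int_\Omega|\nabla u|^p\le C\int_\Omega(|\nabla f|+W)^p+C\int_\Omega\big(\lambda^{p-1}+W^{p-1}\big)|\nabla u|\le C\|\nabla f\|_p^p.$$
For $p=2$ the same steps, with the second estimate of Lemma 6, give
$$s\int_\Omega(|\nabla u|-s)_+\le s\int_{\{|\nabla u|>s\}}|\nabla u|\le C\|\nabla f\|_2^2.$$
We pass to general $f$ exactly as in the proof of Theorem 1. □

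## 5 Inheritance of fractional smoothness

We recall two facts from interpolation theory. First, for $1<p<\infty$ and $0<h<1$,
$$c\,\omega_p(v,h)\le\inf_{g\in W^{1,p}(\Omega)}\big(\|v-g\|_p+h\|\nabla g\|_p\big)\le C\,\omega_p(v,h).\tag{5.1}$$
The upper bound is due to Johnen and Scherer [7], and the lower bound follows by extending $g$ to $\mathbb R^n$. Hence $B^\alpha_{p,q}=(L^p,W^{1,p})_{\alpha,q}$.

Second, for $1<r,m<\infty$ and $0<\theta<1$,
$$(L^r,W^{1,m})_{\theta,p}=B^\theta_{p,p},\qquad\frac1p=\frac{1-\theta}r+\frac\theta m.\tag{5.2}$$
On $\mathbb R^n$ this is in [18, §2.4.2]. Stein's extension operator [16, Chapter VI] transfers it to $\Omega$.

**Theorem 3** *Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, $n\ge2$. Let $0<\alpha<1$, $1<p<\infty$ and $1\le q\le\infty$, with $\alpha p<p_n$. Then, for all $\lambda>0$ and $f\in B^\alpha_{p,q}(\Omega)$,*
$$|T_\lambda f|_{\alpha,p,q}\le C(\Omega,\alpha,p,q)\,|f|_{\alpha,p,q}.\tag{5.3}$$
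*If $1<p<p_n$, then every $f\in L^p(\Omega)$ satisfies*
$$\omega_p(T_\lambda f,h)\le C(\Omega,p)\,\omega_p(f,h),\qquad0<h<1.\tag{5.4}$$

*Proof* Suppose that $T_\lambda$ is nonexpansive in a norm $X_0$, and that $\|T_\lambda g\|_{X_1}\le C\|g\|_{X_1}$. The decomposition
$$T_\lambda f=(T_\lambda f-T_\lambda g)+T_\lambda g$$
bounds the $K$-functional of $T_\lambda f$ by a constant times that of $f$. Thus $T_\lambda$ is bounded on all real interpolation spaces of $(X_0,X_1)$. Applied to the functional in (5.1), with (F1) and Theorems 1 and 2, this proves (5.4). It also proves (5.3) when $p<p_n$.

Now let $p\ge p_n$. Choose $\theta\in(\alpha,1)$ with $\theta p<p_n$, and then $m$ with $\max(1,\theta p)<m<p_n$. The number $r$ defined by (5.2) satisfies $p<r<\infty$. The map $T_\lambda$ is nonexpansive in $L^r$ and bounded on $W^{1,m}$. It is therefore bounded on $B^\theta_{p,p}$.

By reiteration, $B^\alpha_{p,q}=(L^p,B^\theta_{p,p})_{\alpha/\theta,q}$. A second application of the argument shows that $T_\lambda$ is bounded on this space. To obtain the seminorm estimate, subtract the mean of $f$. This is allowed by (F1), and $\|f-\bar f\|_p\le C|f|_{\alpha,p,q}$ by (5.1) and Poincaré's inequality. □

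Taking $p=2$ and $q=\infty$ gives the result for the classes of images used in [8, 19].

**Corollary 1** *Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Suppose that $n=2$ and $0<\alpha<1$, or that $n\ge3$ and $0<\alpha<3/4$. If $f\in\mathrm{Lip}(\alpha,L^2(\Omega))$, then $T_\lambda f\in\mathrm{Lip}(\alpha,L^2(\Omega))$, with a bound that is linear in the seminorm of $f$ and independent of $\lambda$.*

## 6 Examples

We show in this section that the exponents $p_n$ are optimal. In the proofs $\lambda=1$, the datum $f$ is linear, and $u=T_1f$. Inequalities for $u$ are meant almost everywhere.

### 6.1 A comparison lemma

The following is a standard calibration argument.

**Lemma 7** *Let $F\subset\Omega$ have finite perimeter, with inner normal $\nu_F$. Let $z$ be a Lipschitz vector field near $\bar F$, with $|z|\le1$ on $\bar F$. Suppose that*

1. *$\operatorname{div}z>t-f$ almost everywhere in $F$;*
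2. *$z\cdot N\le0$ almost everywhere on $\bar F\cap\partial\Omega$;*
3. *$z=\nu_F$ at almost every point of $\partial^*F\cap\Omega$ where $E_t$ has density zero.*

*Then $u>t$ in $F$.*

*Proof* Let $G=F\setminus E_t$. Passing from $E_t$ to $E_t\cup F$ adds to the perimeter the part of $\partial^*G\cap\Omega$ described in condition 3, and removes the rest of $\partial^*G\cap\Omega$ [11, Theorem 16.3]. On the first part $z\cdot\nu_G=1$, and on the rest $z\cdot\nu_G\ge-1$. By the Gauss–Green formula and condition 2,
$$P(E_t\cup F;\Omega)-P(E_t;\Omega)\le\int_\Omega z\cdot D\mathbb 1_G\le-\int_G\operatorname{div}z.$$
Now (F2) gives $\int_G(t-f-\operatorname{div}z)\ge0$. Condition 1 forces $|G|=0$. □

### 6.2 Nonconvex polygons

**Theorem 4** *Let $\Omega\subset\mathbb R^2$ be a nonconvex Lipschitz polygon. There is a linear function $f$ such that, for all sufficiently small $\lambda>0$, $T_\lambda f\notin H^1(\Omega)$. For the same $\lambda$, $T_\lambda f\notin\mathrm{Lip}(\alpha,L^p(\Omega))$ whenever $\alpha p>2$.*

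*Proof* Place the origin at a re-entrant vertex, and choose coordinates so that
$$\Omega\cap B_R=\{x_1>-k|x_2|\}\cap B_R,\qquad k>0.$$
By the homogeneity in (F1), it suffices to treat $\lambda=1$ and $f=\Lambda x_2$ for all large $\Lambda$. Put
$$r=\frac R{10(1+k)},\qquad\mu=\frac{\min(k,1)}{4(1+k)}\le\frac18,\qquad t=\frac\mu{2r}.$$

Let $x\in\Omega\cap B_{R/2}$ with $x_2>\mu r/2$, and let $B$ be the disk of centre $x$ and radius $\mu r/4$. Within $B$, the domain coincides with a half-plane containing $x$. For large $\Lambda$, Lemma 7 therefore applies to $F=B\cap\Omega$ and $z(y)=4(x-y)/(\mu r)$. We obtain
$$u>t\quad\text{in }\Omega\cap B_{R/2}\cap\{x_2>\mu r/2\}.\tag{6.1}$$

Next let $g(x_1)=\mu x_1(2-x_1/r)$, and take
$$F=\{x\in\Omega\cap B_R:\ x_1<r,\ \max(0,g(x_1))<x_2<r\},\qquad z=\frac{(-g',1)}{\sqrt{1+g'^2}}.$$
On $\bar F$ we have $0\le g'\le\min(k,1)/2$. Hence
$$\operatorname{div}z=\frac{2\mu}r(1+g'^2)^{-3/2}>t\ge t-f.$$
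On $\bar F\cap\partial\Omega$, the product $z\cdot N$ has the sign of $g'-k<0$. On the graph of $g$ we have $z=\nu_F$. The rest of $\partial F\cap\Omega$ lies on the lines $x_1=r$ and $x_2=r$, inside the open set in (6.1). Lemma 7 gives $u>t$ in $F$.

Since $g(x_1)\le x_1/4$ for $x_1\ge0$, it follows that
$$u>t\quad\text{for }0<x_1<r,\ \ x_1/4<x_2<r.$$
The same local argument, applied to $-u$, gives $u<-t$ in the mirror image of this region.

For almost every $x_1\in(0,r)$, the function $u$ thus changes by at least $2t$ on a vertical segment of length $x_1$. Therefore
$$\int_\Omega|\partial_2u|^2\ge\int_0^r\frac{4t^2}{x_1}\,dx_1=\infty.$$
Finally, let $0<h<r$. Then $u(x+he_2)-u(x)>2t$ for $0<x_1<h$ and $-3h/4<x_2<-h/4$. This gives $\omega_p(u,h)^p\ge(2t)^ph^2/2$. □

### 6.3 A serrated edge

In three dimensions we catch the level surfaces on a re-entrant edge with many narrow teeth. Inside a tooth of width $\delta$, a fixed range of levels is squeezed into a thickness of order $\delta^2$.

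**Theorem 5** *Let $n\ge3$ and $\varepsilon>0$. There is a bounded Lipschitz domain $\Omega\subset\mathbb R^n$ such that, for $f=6x_3$,*
$$T_1f\notin\mathrm{Lip}(\alpha,L^p(\Omega))\qquad\text{whenever }\alpha p>\tfrac32+\varepsilon.$$
*In particular, $T_1f\notin W^{1,p}(\Omega)$ for $p>3/2+\varepsilon$.*

*Proof* It suffices to treat $n=3$. On the product of a domain with a cube, averaging over the extra variables does not increase the energy, so the minimizer is independent of them.

Choose an integer $m\ge2$ with $1/(2m)<\varepsilon$. Set
$$L=2^{m+4},\qquad Z=\{0\}\cup\{1/\log k:k\ge3\},\qquad\Theta(x_1)=\min\big(1,L\operatorname{dist}(x_1,Z)\big),$$
and define
$$\Omega=\{x:\ |x_1|<1,\ |x_3|<1,\ \Theta(x_1)-|x_3|<x_2<2\}.$$
This is a Lipschitz domain. Where the graph meets the flat faces, a small tilt of $e_2$ points strictly inward for all the surfaces involved. By uniqueness, $u$ is odd in $x_3$. We fix $t=1/800$.

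*Step 1: a barrier along the whole edge.* Let $g(x_2)=tx_2(4-x_2)$, and take
$$F=\{x\in\Omega:x_3>\max(0,g(x_2))\},\qquad z=\min(1,2-2x_3)\,\frac{(0,-g',1)}{\sqrt{1+g'^2}}.$$
Here $0\le g'\le6t$. For $x_3<1/2$ we have $\operatorname{div}z=2t(1+g'^2)^{-3/2}>t$. For $x_3>1/2$ we have $\operatorname{div}z\ge-2>t-f$.

On the flat faces that meet $\bar F$, $z\cdot N=0$. On the graph part of $\partial\Omega$ with $x_3>0$, the normal is a positive multiple of $(\Theta',-1,-1)$. There $z\cdot N$ is a nonnegative multiple of $g'-1<0$. Since $\Theta\ge0$, the set $\partial F\cap\Omega$ lies on the graph of $g$, where $z=\nu_F$. Lemma 7 gives
$$u>t\quad\text{in }\{x\in\Omega:x_3>\max(0,x_2/200)\}.\tag{6.2}$$

*Step 2: improvement inside a tooth.* Let $\delta>0$ be small, and consider a point of $Z$ at distance at least $\delta$ from the rest of $Z$. We translate $x_1$ so that this point is $0$. Then $\Theta=L|x_1|$ for $|x_1|\le\delta/2$. For $0<r\le\delta/4\le1/20$, put
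$$U(r)=\{x\in\Omega:\ |x_1|<\delta/2,\ x_2<r,\ 0<x_3<r\}.$$
In this set $|x_1|<2r/L$, so its closure does not meet the planes $|x_1|=\delta/2$.

Let $\mathcal P(r,a)$ be the assertion that $u>t$ in $U(r)\cap\{x_3>a\}$. We claim that, for $0<a\le r/200$,
$$\mathcal P(r,a)\ \Longrightarrow\ \mathcal P\big(r/2,\ 2^{-2m-1}(a+r^2)\big).\tag{6.3}$$
To see this, put $b=1+32a/r^2$ and
$$g(x_1,x_2)=2a\Big(\frac{2x_2}r-1\Big)_+^2+b\Big(\frac{4r^2}{L^2}-x_1^2\Big).$$
Take $F=U(r)\cap\{x_3>g\}$ and $z=(-\nabla g,1)/\sqrt{1+|\nabla g|^2}$. On $\bar F$,
$$L|\partial_1g|+|\partial_2g|\le4br+\frac{8a}r=\frac{136a}r+4r<1.$$
This gives $z\cdot N\le0$, and also $|\nabla g|\le1$. The second derivatives are
$$\partial_{11}g=-2b,\qquad\partial_{12}g=0,\qquad0\le\partial_{22}g\le16a/r^2.$$
It follows that
$$\operatorname{div}z\ge\frac b2-\frac{16a}{r^2}=\frac12>t-f.$$

The set $\partial F\cap\Omega$ consists of a part of the graph of $g$, where $z=\nu_F$, and parts of the planes $x_2=r$ and $x_3=r$. On the latter parts $x_3\ge2a$, so $\mathcal P(r,a)$ shows that $E_t$ does not have density zero there. Lemma 7 gives $u>t$ in $F$. On $U(r/2)$ we have
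$$g\le\frac{128a+4r^2}{L^2}\le2^{-2m-1}(a+r^2),$$
which proves (6.3).

*Step 3: iteration.* Put
$$r_j=2^{-j}\delta/4,\qquad a_0=r_0/200,\qquad a_{j+1}=2^{-2m-1}(a_j+r_j^2).$$
By induction, $a_j\le r_j/200$ and $a_j\le4^{-mj}r_0+r_j^2$. By (6.2) and (6.3), $\mathcal P(r_j,a_j)$ holds for all $j$.

Take the first $j$ with $4^{-mj}\le r_0$. Then
$$a_j\le\delta^2/8,\qquad r_j\ge c\,\delta^{1+1/(2m)}.$$
Let $h=\delta^2$, so that $h<r_j$ for small $\delta$. Using the oddness of $u$, we find
$$u(x+he_3)-u(x)>2t\qquad\text{if }\ L|x_1|<x_2<r_j,\quad-\tfrac34h<x_3<-\tfrac14h.$$
This set has volume $hr_j^2/(2L)\ge c\,\delta^{4+1/m}$.

At least $c\,\delta^{-1}\log^{-2}(1/\delta)$ points of $Z$ are at distance at least $\delta$ from the rest of $Z$, and the corresponding sets are disjoint. Therefore, for all small $h$,
$$\omega_p(u,h)^p\ge c\,(2t)^p\,h^{3/2+1/(2m)}\log^{-2}(1/h).$$
Since $1/(2m)<\varepsilon$, the theorem follows. □
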